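\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\e}{\mathrm{e}}

\begin{document}

\title{Estimation of high quantiles under necessary and sufficient conditions on the tail and the dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
De Valk (2016) showed that quantiles with probabilities of exceedance $n^{-\tau}$ can be estimated from $n$ independent observations, almost surely and locally uniformly in $\tau>0$, if the tail has a log-Generalised Weibull (log-GW) limit. We replace both hypotheses by necessary and sufficient ones. The tail need not have a limit: it is enough that it has strictly increasing limits along subsequences, and that these are determined by their restrictions to a left half-line. Independence is replaced by decay of dependence at an arbitrary, unknown polynomial rate. One explicit estimator without tuning parameters is strongly consistent in all these cases. Conversely, in any model specified by the set of subsequential tail limits and a bound on the $\beta$-mixing coefficients, failure of either condition rules out even weak consistency at a single $\tau>1$. The estimator can be modified to retain the asymptotic normality of the log-GW estimator, or to work on all iterated logarithmic scales at once.
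\end{abstract}

\begin{quote}
\textbf{Mathematics Subject Classification (2020)}: 62G32, 60G70, 62G20, 26A12
\end{quote}

\section{Introduction}

To estimate a quantile far outside the range of the data, one has to assume something about the tail. This article determines how little is enough. Let $X_1,X_2,\dots$ have common distribution function $F$, and put
\[
H:=-\log(1-F),\qquad q(y):=\inf\{x:H(x)\ge y\}\quad(y>0).
\]
Then $H(x)\ge y$ if and only if $x\ge q(y)$, and $q(\tau\log n)$ is the quantile with probability of exceedance $n^{-\tau}$.

For these quantiles, \citet{dV} introduced the \emph{log-GW tail limit}: for some real $\theta$ and positive function $g$,
\begin{equation}\label{eq:logGW}
\lim_{y\to\infty}\frac{\log q(y\lambda)-\log q(y)}{g(y)}=h_\theta(\lambda):=\int_1^\lambda t^{\theta-1}dt\quad\forall\lambda>0.
\end{equation}
It covers Pareto, Weibull, normal and lognormal tails, among others. His main consistency result (Theorem 4 there) states that if the observations are independent and (\ref{eq:logGW}) holds, then an estimator $\hat q_n$ built from three order statistics satisfies, for every $T>1$,
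\begin{equation}\label{eq:nu}
\sup_{\tau\in[T^{-1},T]}|\hat\nu_n(\tau\log n)|\to0\quad\text{a.s.},\qquad
\hat\nu_n(z):=\frac{H(\hat q_n(z))}{H(q(z))}-1 .
\end{equation}
More accurate estimators were given by \citet{dVC} and \citet{ADGG}, who proved asymptotic normality for independent data under strengthened forms of (\ref{eq:logGW}). For dependent data in the classical domains of attraction, see \emph{e.g.} \citet{Drees}. To our knowledge, (\ref{eq:logGW}) has remained the most general tail condition under which (\ref{eq:nu}) is known.

We will show that a single estimator achieves (\ref{eq:nu}) for a much larger class of tails, which we call \emph{determinate}, and under any polynomial decay of dependence, including long memory (Theorem \ref{thm:suff}). The possible limiting shapes of determinate tails form an infinite-dimensional family, and the estimator is told nothing about which of them occur. We will also show that neither condition can be relaxed, whatever estimator is used (Theorem \ref{thm:iff}).

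Throughout, $q(\infty)>1$, as in \citet{dV}, and $q(y)<q(\infty)$ for all $y$. The latter only excludes an atom at the upper endpoint, and is implied by (\ref{eq:logGW}).

\section{A weaker regularity condition}\label{sec:reg}

It is convenient to take logarithms of both $q$ and its argument. Define
\begin{equation}\label{eq:sigma}
\sigma(u):=\log\max(q(\e^u),1),\quad u\in\R.
\end{equation}
This function belongs to the set $\Sigma$ of nonnegative, nondecreasing, left-continuous real functions which are not eventually constant. Every $\sigma\in\Sigma$ arises in this way, namely from the distribution of $\exp\sigma(\log E)$ with $E$ standard exponential.

Let $\cM$ be the set of nondecreasing functions $\R\to[-\infty,\infty]$, identified if equal almost everywhere, with the metric
\[
\rho(f,\psi):=\int_{\R}|\arctan f(v)-\arctan\psi(v)|\,\e^{-|v|}dv .
\]
The same integral over $(-\infty,0)$ is denoted by $\rho_-$. By Helly's theorem, $\cM$ is compact. Convergence $f_j\to f$ in $\cM$ is convergence at the continuity points of $f$. By monotonicity, it implies $f_j(v_j)\to f(v)$ whenever $v_j$ tends to a continuity point $v$.

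We write $f^u:=f(u+\cdot)$, and call $(f-b)/a$ with $a>0$ and $b\in\R$ an \emph{affine image} of $f$. A \emph{partial limit} of $\sigma$ along a sequence $u_j\to\infty$ is a limit in $\cM$ of affine images of $\sigma^{u_j}$. The set of all partial limits is denoted by $\cL(F)$ or $\cL(\sigma)$. It is closed, and it is invariant under translation and under taking affine images. In these terms, (\ref{eq:logGW}) says that $f_\theta:=h_\theta\circ\exp$ is a partial limit along every sequence.

We call $F$ \emph{determinate} if
\begin{itemize}
\item[(D1)] every sequence tending to $\infty$ has a subsequence along which $\sigma$ has a real-valued, strictly increasing partial limit, and
\item[(D2)] two real-valued members of $\cL(F)$ which agree on $(-\infty,0)$ are equal.
\end{itemize}
Condition (D1) is a counterpart for $\sigma$ of the stochastic compactness of sample maxima studied by \citet{dHR}. Condition (D2) says that the past of a limiting shape determines its future; for related notions in topological dynamics, see \emph{e.g.} \citet{Hochman}.

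\begin{proposition}\label{pro:D1}
Condition (D1) is equivalent to
\begin{itemize}
\item[(D1$'$)] every member of $\cL(F)$ which is finite and constant on some open interval is constant on $\R$.
\end{itemize}
In particular, whether $F$ is determinate depends only on $\cL(F)$.
\end{proposition}
\noindent\emph{Proof.} See Subsection \ref{sub:D1}.

\begin{proposition}\label{pro:ex}
$F$ is determinate in each of the following cases.
\begin{itemize}
\item[(a)] $F$ has a log-GW limit with index $\theta$. The distribution functions with the same partial limits as $F$ are then exactly those having a log-GW limit with index $\theta$.
\item[(b)] For large $u$, $\sigma'(u)=\exp\bigl(P(u)+\int_0^u\theta(t)dt\bigr)$, where $P$ is almost periodic in the sense of Bohr, and $\theta$ is a bounded differentiable function with $\theta'(u)\to0$.
\item[(c)] $H(x)\sim x^\gamma P(\log x)$ as $x\to\infty$, where $\gamma>0$ and $P$ is positive, continuous and periodic.
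\end{itemize}
\end{proposition}
\noindent\emph{Proof.} See Subsection \ref{sub:ex}.

\medskip
Case (b) allows a log-GW index which drifts forever, as well as oscillations with infinitely many unknown frequencies. Tails of the form (c) occur for the normed limit of a supercritical branching process with bounded offspring; see \citet{BB}. In this case the partial limits need not be smooth, or even continuous.

On the other hand, let $\sigma$ be piecewise linear, with slopes alternating between $1$ and $2$ on intervals whose lengths tend to infinity. This is a Weibull tail whose shape changes without warning. It satisfies (D1) but not (D2).

\section{Approximation by analogues and its convergence}\label{sec:approx}

As no formula for the limiting shapes is available, we let the tail serve as its own model. To continue $\sigma$ beyond a level $u$, we look for a lower level $w$ below which $\sigma$ has nearly the same shape, and copy what follows $w$. This is the method of analogues of \citet{Lorenz}, with the level in the role of time.

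For real-valued $f\in\cM$, let
\[
B(f):=\int_{-1}^0f(v)dv,\qquad A(f):=\int_{-1}^0(f(v)-f(v-1))dv,\qquad Nf:=\frac{f-B(f)}{A(f)},
\]
the last if $A(f)>0$. All affine images of $f$ have the same normalised shape $Nf$. We write $Nf^u$ for $N(f^u)$.

Suppose that we are given integers $u_n\to\infty$ and real-valued nondecreasing functions $\sigma_n$ which, for large $n$, satisfy
\begin{equation}\label{eq:sand}
\sigma(u-2\e^{-u})\le\sigma_n(u)\le\sigma(u+2\e^{-u})\quad\forall u\in[1,u_n].
\end{equation}
No relation between $\sigma_n$ and $\sigma$ is assumed beyond $u_n$. Let $w_n$ be the smallest minimiser of
\begin{equation}\label{eq:crit}
C_n(w):=\rho_-(N\sigma_n^{u_n},N\sigma_n^{w})+\frac1w+\frac1{u_n-w}
\end{equation}
among the integers $w\in[1,u_n-1]$ for which this expression is defined, and put
\begin{equation}\label{eq:tilde}
\tilde\sigma_n(u_n+v):=B(\sigma_n^{u_n})+A(\sigma_n^{u_n})\,N\sigma_n^{w_n}(v),\quad v\in\R.
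\end{equation}
If there is no such integer, take $w_n:=1$ and $\tilde\sigma_n:=\sigma_n$. The second term of (\ref{eq:crit}) pushes the analogue into the tail, and the third ensures that a long stretch following it is known.

\begin{proposition}\label{pro:approx}
If $F$ is determinate, then $w_n\to\infty$ and $u_n-w_n\to\infty$. Moreover, for all $R>0$ and $\eta>0$, eventually
\[
\sigma(u-\eta)<\tilde\sigma_n(u)<\sigma(u+\eta)\quad\forall u\in[u_n-R,u_n+R].
\]
\end{proposition}
\noindent\emph{Proof.} See Subsection \ref{sub:approx}.

\medskip
This suggests the following notion of convergence for a sequence of functions $\hat q_n$: for all $T>1$ and $\eta>0$, eventually
\begin{equation}\label{eq:C}
q(z\e^{-\eta})\le\hat q_n(z)\le q(z\e^{\eta})\quad\forall z\in[T^{-1}\log n,T\log n].
\end{equation}

\begin{remark}\label{rem:notions}
If $H(q(z))\sim z$, then (\ref{eq:C}) is equivalent to the uniform convergence of $\hat\nu_n$ in (\ref{eq:nu}), because $H(x)\ge y$ if and only if $x\ge q(y)$. This applies to every continuous $F$. It also applies under (D1), which gives $q(z)<q(z\e^\eta)$, and hence $z\le H(q(z))<z\e^\eta$, for large $z$.

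Under (\ref{eq:logGW}), where the convergence is locally uniform, (\ref{eq:C}) also yields
\[
\log\hat q_n(z)-\log q(z)=o(g(\log n))
\]
uniformly in the same range of $z$. If in addition $g$ is eventually bounded, it follows that $\hat q_n(z)-q(z)=o(q(\log n)g(\log n))$. Thus (\ref{eq:C}) contains all three forms of quantile convergence in Theorem 4 of \citet{dV}.
\end{remark}

\begin{remark}\label{rem:strict}
The estimators of \citet{dV}, \citet{dVC} and \citet{ADGG} all produce log-GW curves $z\mapsto c_n\exp(a_nh_{\theta_n}(z/y_n))$. In case (c) of Proposition \ref{pro:ex}, no sequence of such curves satisfies (\ref{eq:C}) unless $P$ is constant; see Subsection \ref{sub:ex}.
\end{remark}

\section{A universal high quantile estimator}\label{sec:est}

Let $F_n$ be the empirical distribution function of $X_1,\dots,X_n$, and let $q_n$ and $\sigma_n$ be defined from $F_n$ as $q$ and $\sigma$ are from $F$. With $\|\cdot\|$ the supremum norm, all that we will need from the data is
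\begin{equation}\label{eq:G}
\|F_n-F\|=O(n^{-\alpha})\quad\text{for some }\alpha>0.
\end{equation}
The level up to which $\sigma_n$ can be trusted depends on the unknown $\alpha$. We find it by keeping the first hypothesis in a list which the data have not refuted, a device going back to \citet{Gold}. For $n\ge2$, let $J_n$ be the least $j\in\N$ such that
\begin{equation}\label{eq:J}
\|F_m-F_{m'}\|\le j\,m^{-1/j}\quad\text{whenever }1\le m\le m'\le n;
\end{equation}
note that $j=n$ qualifies. The estimator is defined by (\ref{eq:crit}), (\ref{eq:tilde}) and
\begin{equation}\label{eq:est}
u_n:=\Bigl\lfloor\log\frac{\log n}{2J_n}\Bigr\rfloor,\qquad \hat q_n(z):=\exp\tilde\sigma_n(\log z).
\end{equation}

\begin{theorem}\label{thm:suff}
If $F$ is determinate, then $\hat q_n$ defined by (\ref{eq:est}) satisfies (\ref{eq:C}) on every realisation for which (\ref{eq:G}) holds. In particular, (\ref{eq:C}) holds almost surely, and so does (\ref{eq:nu}), if for some $K>0$ and $\alpha>0$,
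\begin{equation}\label{eq:cov}
\PP(X_i\le x,\,X_j\le x)-F(x)^2\le K|i-j|^{-\alpha}\quad\forall x\in\R,\ i\ne j.
\end{equation}
\end{theorem}
\noindent\emph{Proof.} See Subsection \ref{sub:suff}.

\medskip
Condition (\ref{eq:cov}) does not require stationarity. It holds under pairwise independence, under strong mixing at any polynomial rate, and for monotone transformations of a stationary Gaussian sequence with polynomially decaying correlations.

Next, we consider the converse. For a strictly stationary sequence $(X_i)_{i\in\mathbb Z}$, the mixing coefficient $\beta(m)$ is the total variation distance (the supremum over events) between the joint law of $(X_i)_{i\le0}$ and $(X_i)_{i\ge m}$ and the product of their laws. Let $F_0$ be any distribution function satisfying the standing assumptions, and let $\bar\beta:\N\to[0,1]$ be any nonincreasing function. The model $\mathcal P(F_0,\bar\beta)$ consists of all laws of strictly stationary sequences whose marginal $F$ and mixing coefficients satisfy
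\[
\cL(F)=\cL(F_0)\quad\text{and}\quad\beta(m)\le\bar\beta(m)\quad\forall m\ge1.
\]
In this model, the statistician knows every limiting shape of the tail in advance. The choice $\bar\beta=0$ gives independent observations.

\begin{theorem}\label{thm:iff}
The following statements are equivalent.
\begin{itemize}
\item[(i)] $F_0$ is determinate, and $\bar\beta(m)=O(m^{-\alpha})$ for some $\alpha>0$.
\item[(ii)] The estimator (\ref{eq:est}) satisfies (\ref{eq:C}) almost surely under every law in $\mathcal P(F_0,\bar\beta)$.
\item[(iii)] For some $\tau>1$, there are statistics $Q_n=Q_n(X_1,\dots,X_n)$ such that under every law in $\mathcal P(F_0,\bar\beta)$,
\begin{equation}\label{eq:weak}
\PP\bigl(q(\e^{-\eta}\tau\log n)\le Q_n\le q(\e^{\eta}\tau\log n)\bigr)\to1\quad\forall\eta>0.
\end{equation}
\end{itemize}
\end{theorem}
\noindent\emph{Proof.} See Subsection \ref{sub:iff}.

\medskip
So if some estimator tailored to the model is weakly consistent at one $\tau>1$, then the fixed estimator (\ref{eq:est}) is strongly consistent at all $\tau$, locally uniformly. Among the classes of tails defined in terms of partial limits, the determinate tails form the largest one admitting a consistent estimator. By Proposition \ref{pro:ex}(a), polynomial mixing is necessary even under a log-GW limit with known index.

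The generality of Theorem \ref{thm:suff} need not cost accuracy where a specialised estimator $\check q_n$ works well. Let $\check\nu_n$ be its error as in (\ref{eq:nu}), and let $q_n^*(z)$ be the point nearest to $\check q_n(z)$ in the interval
\[
[\hat q_n(z\e^{-1/w_n}),\,\hat q_n(z\e^{1/w_n})].
\]

\begin{corollary}\label{cor:patch}
Theorem \ref{thm:suff} holds for $q_n^*$, whatever $\check q_n$ is. Suppose in addition that (\ref{eq:G}) holds almost surely and that, locally uniformly in $v$,
\begin{equation}\label{eq:rate}
N\sigma^u(v)=Nf_\theta(v)+o(1/u)\quad\text{as }u\to\infty.
\end{equation}
If $\sup_{z\in Z_n}|\check\nu_n(z)|=o_p(1/\log\log n)$ for intervals $Z_n\subset[T^{-1}\log n,T\log n]$, then
\[
\PP\bigl(q_n^*(z)=\check q_n(z)\ \ \forall z\in Z_n\bigr)\to1 .
\]
\end{corollary}
\noindent\emph{Proof.} See Subsection \ref{sub:patch}.

\medskip
Condition (\ref{eq:rate}) only asks for a remainder $o(1/\log y)$ in (\ref{eq:logGW}). Under the assumptions of Corollary 1 of \citet{dV}, the remainder is $o(1/y)$, and his estimator has error $o_p(1/\log n)$ on the range of $z$ considered there. With that estimator as $\check q_n$, therefore, $q_n^*$ has the same normal limits.

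Finally, the logarithm in (\ref{eq:sigma}) is one of many possible scales for the data. The next result shows that one does not have to choose among countably many of them. The proof tests earlier estimates against later data, in the spirit of \citet{WS}, and intersects intervals as in \citet{Lepskii}.

\begin{theorem}\label{thm:agg}
Let $\hat q_n^{(1)},\hat q_n^{(2)},\dots$ be estimators, each nondecreasing and left-continuous in $z$. There is an estimator which satisfies (\ref{eq:C}) on every realisation on which (\ref{eq:G}) holds and at least one of the given estimators satisfies (\ref{eq:C}).
\end{theorem}
\noindent\emph{Proof.} See Subsection \ref{sub:agg}.

\begin{remark}\label{rem:Hardy}
Let $\hat q_n^{(k)}$ be obtained by transforming the data $k-1$ times by $x\mapsto\log\max(x,1)$, applying (\ref{eq:est}), and exponentiating $k-1$ times. These transformations preserve (\ref{eq:G}). Theorem \ref{thm:agg} then gives one estimator which is strongly consistent under (\ref{eq:cov}) as soon as $F$ is determinate on one of these scales.

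This includes the log-Pareto distributions, which have no log-GW limit. More generally, it includes every unbounded $q$ which is eventually a logarithmico-exponential function in the sense of \citet{Hardy}. Indeed, such functions are eventually monotone, are bounded by an iterated exponential, and form a class closed under differentiation. So some iterated logarithm $s$ of $q$ satisfies $s(y)\le y$ eventually, and $ys''(y)/s'(y)$ has a limit. The limit is finite because $s(y)\to\infty$ and $s(y)\le y$. Hence $s'$ is regularly varying, and (\ref{eq:logGW}) holds with $s$ in place of $\log q$.
\end{remark}

\section{Discussion}

The log-GW limit provides a limiting shape, a parametric form for that shape, and uniqueness of its continuation. Theorem \ref{thm:iff} shows that for consistency, the first can be reduced to compactness and the second can be dropped, while the third is indispensable. Similarly, independence matters only through the fact that the data reveal the tail down to a probability which is some negative power of $n$.

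The necessity statement concerns models which prescribe the limiting shapes of the tail and a mixing rate. Smaller models, such as parametric ones, can of course permit extrapolation of tails which are not determinate.

The estimator (\ref{eq:est}) is meant to settle what is possible asymptotically. It chooses among roughly $\log\log n$ analogues, so it is not a competitor to log-GW estimators at realistic sample sizes, and we report no simulations. Apart from Corollary \ref{cor:patch}, no rate of convergence is claimed. Practical estimators for specific determinate classes, such as those of Proposition \ref{pro:ex}(c), remain to be developed.

\section{Proofs and lemmas}

For a compact interval $I=[v,v']$ with $v<v'$, we write $\Delta_u(I):=\sigma(u+v')-\sigma(u+v)$. A member of $\cM$ is called \emph{degenerate} if it is constant or almost everywhere infinite. The lemmas are collected in Subsection \ref{sub:lem}.

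\subsection{Proof of Proposition \ref{pro:D1}}\label{sub:D1}

Under (D1), Lemma \ref{lem:types} shows that every partial limit is either real-valued and strictly increasing, or degenerate. This implies (D1$'$).

Assume (D1$'$). We claim that for any two compact intervals $I,I'$ of positive length, there is a $K$ such that
\begin{equation}\label{eq:comp}
\Delta_u(I)\le K\Delta_u(I')\quad\text{for all large }u.
\end{equation}
Otherwise, $\Delta_{u_j}(I)>j\Delta_{u_j}(I')$ for some $u_j\to\infty$. Along a subsequence, the functions
\[
f_j:=\bigl(\sigma^{u_j}-\sigma(u_j+\min I')\bigr)/\Delta_{u_j}(I)
\]
converge to a partial limit which vanishes inside $I'$, and hence everywhere. Then $f_j\to0$ pointwise along this subsequence, although $f_j$ increases by $1$ over $I$. This proves (\ref{eq:comp}).

If $\Delta_u([-1,0])=0$ for a sufficiently large $u$, then repeated use of (\ref{eq:comp}) with $I=[0,1]$ and $I'=[-1,0]$ makes $\sigma$ eventually constant, which is excluded. So $(\sigma^u-\sigma(u))/\Delta_u([-1,0])$ is defined for large $u$. By (\ref{eq:comp}), its increment over any fixed interval is eventually bounded away from $0$ and $\infty$. Its subsequential limits are therefore real-valued and strictly increasing, and (D1) follows.

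\subsection{Proofs of Proposition \ref{pro:ex} and Remark \ref{rem:strict}}\label{sub:ex}

(a) Clearly (D1) holds. By Lemma \ref{lem:types}, $\cL(F)$ consists of the affine images of $f_\theta$ and the degenerate functions. Its real-valued members are analytic, so (D2) holds. Conversely, a distribution function with this set of partial limits satisfies (D1) by Proposition \ref{pro:D1}. Every sequence tending to $\infty$ then has a subsequence along which $f_\theta(1)(\sigma^u-\sigma(u))/\Delta_u([0,1])\to f_\theta$ pointwise. This is (\ref{eq:logGW}).

(b) The translates of $P$ are relatively compact for uniform convergence. So every sequence tending to $\infty$ has a subsequence $(u_j)$ along which $\theta(u_j)\to\theta^*$ and $P^{u_j}\to P^*$ uniformly, with $P^*$ almost periodic. Then
\[
(\sigma(u_j+v)-\sigma(u_j))\exp\Bigl(-\int_0^{u_j}\theta(t)dt\Bigr)\to\int_0^v\exp(P^*(t)+\theta^*t)dt .
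\]
This proves (D1). By Lemma \ref{lem:types}, for every nonconstant real-valued $f\in\cL(F)$, $\log f'$ is the sum of an almost periodic and a linear function. If two such sums agree on a half-line, their slopes agree by boundedness of the almost periodic parts. An almost periodic function vanishing on a half-line vanishes identically, so (D2) follows.

(c) Let $p>0$ be a period of $P$, and put $\Gamma(x):=\gamma x+\log P(x)$. Then $\log H(\e^{x+kp})-\gamma kp\to\Gamma(x)$ as $k\to\infty$ through the integers, so $\Gamma$ is nondecreasing. As it is continuous and maps $\R$ onto $\R$, its left-continuous inverse $f$ is real-valued and strictly increasing. Also, $f(v+\gamma p)=f(v)+p$. Convergence of monotone functions implies convergence of their inverses, so
\begin{equation}\label{eq:per}
\sigma^{\gamma kp}-kp\to f .
\end{equation}
Every sequence tending to $\infty$ has a subsequence which converges modulo $\gamma p$, and along it a translate of $f$ is a partial limit. This gives (D1). By Lemma \ref{lem:types}, $\psi^{\gamma p}-\psi$ is constant for every real-valued $\psi\in\cL(F)$. This constant, and hence $\psi$, is determined by the restriction of $\psi$ to $(-\infty,0)$, which gives (D2).

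For Remark \ref{rem:strict}, suppose that log-GW curves $\hat q_n$ satisfy (\ref{eq:C}), and choose $n_k$ with $\log\log n_k-\gamma kp\to0$. By (\ref{eq:C}) and (\ref{eq:per}),
\[
\psi_k(v):=\log\hat q_{n_k}(\e^{\gamma kp+v})-kp\to f(v)
\]
at the continuity points of $f$. Let $\delta=\gamma p/m$ with $m\in\N$. The increments of $\psi_k$ over the intervals $[v+i\delta,v+(i+1)\delta]$, $i\in\mathbb Z$, form a geometric sequence. For almost every $v$, the same is then true of the increments of $f$. These are positive and periodic in $i$, so they all equal $p/m$. Thus $f(v)-v/\gamma$ has arbitrarily small periods and is constant. Hence $P$ is constant.

\subsection{Proof of Proposition \ref{pro:approx}}\label{sub:approx}

Monotone functions converging to a real-valued limit are eventually uniformly bounded on compact sets, so their values under $A$ and $B$ converge. By (D1), therefore, $N\sigma^u$ is defined for large $u$, and every sequence $t_n\to\infty$ has a subsequence along which $N\sigma^{t_n}\to f$. Here $f\in\cL(F)$ is real-valued and strictly increasing, with $A(f)=1$ and $B(f)=0$.

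Consider such a subsequence with $t_n\le u_n$, and put $\psi_n:=(\sigma_n^{t_n}-B(\sigma^{t_n}))/A(\sigma^{t_n})$. By (\ref{eq:sand}),
\begin{equation}\label{eq:psi}
N\sigma^{t_n}(v-2\e^{-t_n-v})\le\psi_n(v)\le N\sigma^{t_n}(v+2\e^{-t_n-v})\quad\text{if }1\le t_n+v\le u_n.
\end{equation}
So $\psi_n\to f$ almost everywhere on $(-\infty,0)$, boundedly on $[-2,0]$, and almost everywhere on $\R$ if $u_n-t_n\to\infty$. Since $N\sigma_n^{t_n}=N\psi_n$, we obtain
\begin{equation}\label{eq:transfer}
A(\psi_n)\to1,\qquad B(\psi_n)\to0,\qquad\rho_-(N\sigma_n^{t_n},f)\to0,
\end{equation}
where $\rho$ may replace $\rho_-$ if $u_n-t_n\to\infty$.

Next, we show that good analogues exist. For each large $r$, the set $\{N\sigma^w:w\in\N,\ w\ge r\}$ is totally bounded in $\cM$, so finitely many of its elements form a $1/r$-net for it. For all large $n$, it contains $N\sigma^{u_n}$, and there is consequently an integer $w\in[r,u_n-r]$ with $\rho(N\sigma^{u_n},N\sigma^w)\le1/r$. Letting $r$ increase slowly with $n$, we find integers $t_n$ such that
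\[
t_n\to\infty,\qquad u_n-t_n\to\infty,\qquad\rho(N\sigma^{u_n},N\sigma^{t_n})\to0.
\]
Applying (\ref{eq:transfer}) to $(t_n)$ and $(u_n)$ along subsequences shows that $C_n(t_n)$ is eventually defined and tends to $0$. Hence $C_n(w_n)\to0$. In particular, $w_n\to\infty$ and $u_n-w_n\to\infty$.

It suffices to prove the last assertion along a subsequence for which $N\sigma^{u_n}\to f$ and $N\sigma^{w_n}\to\bar f$ as above. By (\ref{eq:transfer}) and $C_n(w_n)\to0$, we have $\rho_-(f,\bar f)=0$. So $\bar f=f$ by (D2), and $N\sigma_n^{w_n}\to f$ in $\cM$. With $\psi_n$ corresponding to $t_n=u_n$, (\ref{eq:tilde}) gives
\begin{equation}\label{eq:chi}
\chi_n:=\frac{\tilde\sigma_n^{u_n}-B(\sigma^{u_n})}{A(\sigma^{u_n})}=B(\psi_n)+A(\psi_n)N\sigma_n^{w_n}\to f .
\end{equation}
Take a finite set of continuity points of $f$ which has at least two points in every interval of length $\eta$ within $[-R-\eta,R+\eta]$. As $f$ is strictly increasing, eventually
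\[
\chi_n(v_1)<N\sigma^{u_n}(v_2)\quad\text{and}\quad N\sigma^{u_n}(v_1)<\chi_n(v_2)
\]
for all $v_1<v_2$ in this set. By monotonicity, $N\sigma^{u_n}(v-\eta)<\chi_n(v)<N\sigma^{u_n}(v+\eta)$ for all $v\in[-R,R]$, as required.

\subsection{Proof of Theorem \ref{thm:suff}}\label{sub:suff}

Fix a realisation satisfying (\ref{eq:G}). By Lemma \ref{lem:emp}, (\ref{eq:sand}) holds for large $n$, and $u_n-\log\log n$ is bounded. For given $T$, there is therefore an $R$ such that $|\log z-u_n|\le R$ for all $z\in[T^{-1}\log n,T\log n]$. Since $\sigma(u)=\log q(\e^u)$ for large $u$, Proposition \ref{pro:approx} yields (\ref{eq:C}). The second assertion follows from Lemma \ref{lem:cov} and Remark \ref{rem:notions}.

\subsection{Proof of Theorem \ref{thm:iff}}\label{sub:iff}

The left-hand side of (\ref{eq:cov}) is at most $\beta(|i-j|)$, so (i) implies (ii) by Theorem \ref{thm:suff}. Clearly (ii) implies (iii).

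Suppose that (i) fails, and fix $\tau>1$. Put $\cL:=\cL(F_0)$ and $\cS:=\{\sigma\in\Sigma:\cL(\sigma)=\cL\}$. We will verify conditions (P1)--(P3) of Lemma \ref{lem:diag} for a stationary sequence $(E_i)$ with mixing coefficients at most $\bar\beta$. The sequences $X_i=\exp\sigma(\log E_i)$ with $\sigma\in\cS$ then belong to the model, and the lemma refutes (iii).

By Proposition \ref{pro:D1}, the following four cases are exhaustive. In each, $\eta$ and $(E_i)$ do not depend on the given $\sigma\in\cS$, and finitely many indices $j$ may be discarded.

\medskip
\emph{Common part of Cases 1--3.} In these cases $F_0$ is not determinate, and we take the $E_i$ independent. We will construct $t_j\to\infty$ and $\sigma_j^*\in\Sigma$ such that $\sigma_j^*=\sigma$ on $(-\infty,t_j]$, and such that on $(0,\infty)$, $\sigma_j^*(t_j+\cdot)$ is an affine image of $\sigma^{\bar t_j}$ for some $\bar t_j\to\infty$. In particular, $\sigma_j^*\in\cS$. Moreover, for certain $v_0$ and $\eta$ with $0<2\eta<v_0<\log\tau$, we will have
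\begin{equation}\label{eq:sep}
\sigma_j^*(t_j+v_0-2\eta)>\sigma(t_j+v_0+2\eta).
\end{equation}
Let $n_j:=\lfloor\exp(\e^{t_j+v_0}/\tau)\rfloor$. Then $\log(\tau\log n_j)=t_j+v_0+o(1)$, so (\ref{eq:sep}) gives (P2). Condition (P1) follows from
\[
\PP\Bigl(\max_{1\le i\le n_j}\log E_i>t_j\Bigr)\le n_j\exp(-\e^{t_j})\le\exp\bigl(-\e^{t_j}(1-\e^{v_0}/\tau)\bigr)\to0 .
\]
In (P3), we may assume that $s_k-t_{j_k}$ converges in $[-\infty,\infty]$. If its limit is infinite, then the limit function in question is a partial limit of $\sigma$, along $s_k$ or along $\bar t_{j_k}+s_k-t_{j_k}$. If it is finite, then by translation invariance of $\cL$ we may take $s_k=t_{j_k}$. So (P3) reduces to the statement
\begin{equation}\label{eq:joint}
\text{all subsequential limits of affine images of }\sigma_j^*(t_j+\cdot)\text{ lie in }\cL .
\end{equation}

\emph{Case 1: some $f\in\cL$ vanishes on an open interval and is negative somewhere.} After a translation, $f<0$ on $(-\infty,\eta)$ and $f=0$ on $(\eta,7\eta)$ for some $\eta>0$ with $v_0:=4\eta<\log\tau$. Choose $t_j\to\infty$ along which $f$ is a partial limit of $\sigma$. For $u>t_j$, define
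\begin{equation}\label{eq:stretch}
\sigma_j^*(u):=\sigma(t_j)+c_j(\sigma(u)-\sigma(t_j)),\qquad c_j:=\frac{\Delta_{t_j}([0,6\eta])}{\Delta_{t_j}([0,2\eta])}+\frac1j .
\end{equation}
By the form of $f$, the denominator is eventually positive and $c_j\to1$. The choice of $c_j$ ensures (\ref{eq:sep}).

We have $\sigma_j^*=\Lambda_j\circ\sigma$ for a piecewise linear bijection $\Lambda_j$ of $\R$ with slopes $1$ and $c_j$. At every point, therefore, $(\sigma_j^*-b)/a$ equals $(\sigma-\Lambda_j^{-1}(b))/a$ times a factor in $[1,c_j]$. This proves (\ref{eq:joint}).

\medskip
\emph{Case 2: some nonconstant $f\in\cL$ vanishes on an open interval and is nonnegative.} After a translation, $f=0$ on $(-\infty,0)$ and $0<f\le\infty$ on $(0,\infty)$. Choose $t_j\to\infty$ along which $f$ is a partial limit of $\sigma$. Replacing $t_j$ by $t_j-\delta_j$ with $\delta_j\downarrow0$ slowly enough, we may assume that
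\[
f_j:=(\sigma^{t_j}-\sigma(t_j))/a_j\to f
\]
for some $a_j>0$. Take $\eta>0$ with $v_0:=4\eta<\log\tau$, and define $\sigma_j^*$ by (\ref{eq:stretch}). Again the denominator is eventually positive, and (\ref{eq:sep}) holds.

The function $\sigma_j^*(t_j+\cdot)$ is an affine image of the function $f_j^*$ which equals $f_j\le0$ on $(-\infty,0]$ and $c_jf_j\ge0$ on $(0,\infty)$. Suppose that $(f_j^*-b_j')/a_j'\to\psi$ along a subsequence. We may assume that $b_j'/a_j'$, $a_j'$ and $c_j/a_j'$ converge in $[-\infty,\infty]$. If the first limit is finite, we may also assume $b_j'=0$, since this only changes $\psi$ by a constant. There are five possibilities.
\begin{itemize}
\item If $b_j'/a_j'\to-\infty$, then $\psi=\lim(f_j-b_j')/a_j'$, as both sides are $+\infty$ on $(0,\infty)$.
\item If $b_j'/a_j'\to+\infty$, then $\psi=\lim(c_jf_j-b_j')/a_j'$, as both sides are $-\infty$ on $(-\infty,0)$.
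\item If $b_j'=0$ and $a_j'\to0$, then $\psi=\lim f_j/a_j'$, as both sides are $+\infty$ on $(0,\infty)$.
\item If $b_j'=0$, $\lim a_j'>0$ and $c_j/a_j'$ is bounded, then $\psi=\lim c_jf_j/a_j'$, as both sides vanish on $(-\infty,0)$.
\item If $b_j'=0$, $\lim a_j'>0$ and $c_j/a_j'\to\infty$, then $\psi$ is $0$ on $(-\infty,0)$ and $+\infty$ on $(0,\infty)$, so $\psi=\lim_{k\to\infty}kf$.
\end{itemize}
In each of them $\psi\in\cL$, which proves (\ref{eq:joint}).

\medskip
\emph{Case 3: (D1$\,'$) holds, but (D2) fails.} Take distinct real-valued $f,\bar f\in\cL$ which agree on a left half-line. By (D1$'$), both are strictly increasing. Move the origin to a common continuity point slightly to the left of the endpoint of the largest such half-line, and subtract the common value there. Then $f=\bar f$ on $(-\infty,0)$, both are continuous and zero at $0$, and they differ at a common continuity point $v_0\in(0,\log\tau)$. We may suppose that $f(v_0)<\bar f(v_0)$. Choose $\eta\in(0,v_0/2)$ such that $v_0\pm2\eta$ are common continuity points and $f(v_0+2\eta)<\bar f(v_0-2\eta)$.

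There are $t_j,\bar t_j\to\infty$ and $a_j,\bar a_j>0$ with
\[
(\sigma^{t_j}-\sigma(t_j))/a_j\to f,\qquad\bar f_j:=(\sigma^{\bar t_j}-\sigma(\bar t_j))/\bar a_j\to\bar f .
\]
Put $\sigma_j^*(t_j+v):=\sigma(t_j)+a_j\bar f_j(v)$ for $v>0$. Then $(\sigma_j^*(t_j+\cdot)-\sigma(t_j))/a_j\to\bar f$ in $\cM$. This gives (\ref{eq:sep}) for large $j$. It also gives (\ref{eq:joint}), by Lemma \ref{lem:types} and because $\cL$ is closed.

\medskip
\emph{Case 4: $F_0$ is determinate, but $\bar\beta(m)$ is not $O(m^{-\alpha})$ for any $\alpha>0$.} Then $\bar\beta$ is positive and $\liminf_m\log(1/\bar\beta(m))/\log m=0$. So there are integers $1=n_0<n_1<\cdots$ such that
\[
y_j:=\log\bigl(2^{j+1}/\bar\beta(n_j)\bigr)=o(\log n_j)\quad(j\ge1).
\]
With $y_0:=0$, the $y_j$ increase strictly to $\infty$. We construct $(E_i)$ so that values above $y_j$ occur in runs of length at least $n_j$.

Let $G(y):=1-\e^{-y}$. For $j\ge0$, define a distribution function on $[0,\infty)$ by
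\[
G_j(y):=G\bigl(\min(\max(y,y_j),y_{j+1})\bigr)/G(y_{j+1}).
\]
The product $\prod_{j\ge0}G_j$ telescopes to $G$. Let $\zeta_{j,l}$, for $j\ge0$ and $l\in\mathbb Z$, be independent with distribution functions $G_j^{1/n_j}$, and put
\[
\xi_{j,i}:=\max_{i-n_j<l\le i}\zeta_{j,l},\qquad E_i:=\sup_{j\ge0}\xi_{j,i}.
\]
Then $\xi_{j,i}$ has distribution function $G_j$, and $(E_i)$ is strictly stationary with standard exponential marginals. Furthermore, $\xi_{j,i}\le y_{j+1}$, and for $j\ge1$,
\[
\varepsilon_j:=\PP(\xi_{j,i}>0)=1-G(y_j)/G(y_{j+1})\le\e^{-y_j}=2^{-j-1}\bar\beta(n_j).
\]

Replace all $\zeta_{j,l}$ with $l\le0$ by independent copies. The resulting sequence has the law of $(E_i)$ and is independent of $(E_i)_{i\le0}$. It agrees with $(E_i)$ at all $i\ge m$ unless $\xi_{j,0}$ or its copy is positive for some $j$ with $n_j>m$. Hence, for $m\ge1$,
\[
\beta(m)\le\sum_{j:\,n_j>m}2\varepsilon_j\le\bar\beta(m)\sum_{j\ge1}2^{-j}=\bar\beta(m).
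\]
If $E_i>y_j$ for some $i\in\{1,\dots,n_j\}$, then $\xi_{k,0}>0$ or $\xi_{k,n_k}>0$ for some $k\ge j$. This has probability at most $\sum_{k\ge j}2\varepsilon_k\le2^{1-j}$.

Now put $\eta:=1$, $t_j:=\log y_j$, $x_j:=\log(\tau\log n_j)$ and $L_j:=x_j-1-t_j$, so that $L_j\to\infty$. For $\sigma\in\cS$, define
\[
\sigma_j^*(u):=\sigma\bigl(u+3\min(1,\max(u-t_j,0)/L_j)\bigr).
\]
This function is eventually a translate of $\sigma$, so it lies in $\cS$, and (P1) holds. By (D1), $\sigma_j^*(x_j-1)=\sigma(x_j+2)>\sigma(x_j+1)$ for large $j$, which is (P2). Finally, if $j_k\to\infty$ and $s_k\to\infty$, then there are $s_k'\ge s_k$ such that $\sigma_{j_k}^*(s_k+v)=\sigma(s_k'+v+o(1))$ for each fixed $v$. So every limit in (P3) is a partial limit of $\sigma$ along a subsequence of $(s_k')$. This completes the proof.

\subsection{Proof of Corollary \ref{cor:patch}}\label{sub:patch}

The first assertion follows from Theorem \ref{thm:suff}, since $w_n\to\infty$.

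Assume (\ref{eq:rate}), so that $F$ is determinate, and fix a realisation satisfying (\ref{eq:G}). The function $f:=Nf_\theta$ is smooth with positive derivative. For $t_n=w_n$ and for $t_n=u_n$, both bounds in (\ref{eq:psi}) equal $f(v)+o(1/w_n)$, locally uniformly in $v$. Consequently, $N\sigma^{u_n}$ and the function $\chi_n$ in (\ref{eq:chi}) both equal $f+o(1/w_n)$ locally uniformly. For large $n$ and all $z\in Z_n$, therefore,
\begin{equation}\label{eq:band}
\hat q_n(z\e^{-1/w_n})\le q(z\e^{-1/(2w_n)})\le q(z\e^{1/(2w_n)})\le\hat q_n(z\e^{1/w_n}).
\end{equation}

For every $\varepsilon>0$, (\ref{eq:rate}) also gives $\sigma(u)<\sigma(u+\varepsilon/u)$ for large $u$, so $H(q(z))/z=1+o(1/\log z)$. Hence $H(\check q_n(z))/z=1+o_p(1/\log\log n)$ uniformly on $Z_n$. Since $w_n<u_n\le\log\log n$, with probability tending to one $\check q_n(z)$ lies between the two middle terms of (\ref{eq:band}) for all $z\in Z_n$. Then $q_n^*=\check q_n$ on $Z_n$.

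\subsection{Proof of Theorem \ref{thm:agg}}\label{sub:agg}

Fix $r\in\N$. For a function $\phi$, let $S(k,m,\phi,c)$ be the statement
\[
\phi(z\e^{-c/r})\le\hat q_m^{(k)}(z)\le\phi(z\e^{c/r})\quad\forall z\in[r^{-1}\log m,r\log m].
\]
Call $m\ge2$ \emph{checkable at $n$} if $\e^2r\log m\le\e^{u_n}$; this implies $m\le n$. At sample size $n$, select the first pair $(k,M)$ in a fixed enumeration of $\N^2$ such that $S(k,m,q_n,2)$ holds for all checkable $m\ge M$. Such pairs exist, as the requirement is empty for large $M$. Let $k(r,n)$ be the first coordinate of the selected pair.

Fix a realisation as in the theorem. By Lemma \ref{lem:emp}, there is an $M_r$ such that for all large $n$ and all checkable $m\ge M_r$,
\[
S(k,m,q,1)\ \Rightarrow\ S(k,m,q_n,2)\ \Rightarrow\ S(k,m,q,3).
\]
By assumption, some $k$ satisfies $S(k,m,q,1)$ for all large $m$, so some fixed pair qualifies at all large $n$. From some $n$ on, therefore, only finitely many pairs are selected, each of them infinitely often. Every $m$ is checkable at all large $n$, so each of these pairs satisfies $S(k,m,q,3)$ for all $m\ge\max(M,M_r)$. Thus $S(k(r,n),n,q,3)$ holds for all large $n$.

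If both $z\e^{-3/r}$ and $z\e^{3/r}$ lie in $[r^{-1}\log n,r\log n]$, put
\[
I_{r,n}(z):=\bigl[\hat q_n^{(k(r,n))}(z\e^{-3/r}),\ \hat q_n^{(k(r,n))}(z\e^{3/r})\bigr];
\]
otherwise, put $I_{r,n}(z):=\R$. For fixed $r$ and large $n$, this interval contains $q(z)$ for every $z$, and in the first case it is contained in $[q(z\e^{-6/r}),q(z\e^{6/r})]$.

Take the largest $R\le n$ for which $\bigcap_{r\le R}I_{r,n}(z)$ is nonempty, and estimate $q(z)$ by the point of this intersection nearest to $q_n(z)$. For every fixed $r$, eventually $R\ge r$ for all $z$, so the estimate lies in $I_{r,n}(z)$. Choosing $r\ge\max(\e^3T,6/\eta)$ gives (\ref{eq:C}).

\subsection{Lemmas}\label{sub:lem}

The first lemma is a version of the convergence of types theorem.

\begin{lemma}\label{lem:types}
Let $f_j\to f$ in $\cM$, with $f_j$ and $f$ real-valued and $f$ strictly increasing. Then every subsequential limit of affine images of $f_j$ is an affine image of $f$ or is degenerate. Moreover, every degenerate function is a limit of affine images of $f$.
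\end{lemma}
\begin{proof}
Let $(f_j-b_j)/a_j\to\psi$, where we may assume that $a_j\to a\in[0,\infty]$ and $b_j\to b\in[-\infty,\infty]$. If $0<a<\infty$, then $\psi=(f-b)/a$, which is an affine image of $f$ or an infinite constant. If $a=\infty$, all increments of $(f_j-b_j)/a_j$ tend to $0$, so $\psi$ is constant. If $a=0$, they all tend to $\infty$, so $\psi$ is finite at no more than one of its continuity points. For the last assertion, let $k\to\infty$ in $f/k+c$, $f\pm k$ and $k(f-f(v_0))$, with $c,v_0\in\R$.
\end{proof}

\begin{lemma}\label{lem:emp}
On a realisation satisfying (\ref{eq:G}), $J_n$ is eventually constant. For large $n$,
\[
q(y-1)\le q_n(y)\le q(y+1)\quad\forall y\in[2,\e^{u_n}],
\]
and (\ref{eq:sand}) holds.
\end{lemma}
\begin{proof}
For some $K$, $\|F_m-F\|\le Km^{-\alpha}$ for all $m$. So (\ref{eq:J}) holds for every $n$ if $j\ge\max(2K,1/\alpha)$. Being bounded and nondecreasing, $J_n$ eventually equals some $J$, which then satisfies (\ref{eq:J}) for every $n$. Letting $m'\to\infty$ gives $\|F_n-F\|\le Jn^{-1/J}$ for all $n$. For large $n$ and $y\le\e^{u_n}$, it follows that
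\[
\|F_n-F\|\le\tfrac12n^{-1/(2J)}\le\tfrac12\e^{-y}.
\]
Hence $1-F_n(q(y+1))\le(\e^{-1}+\frac12)\e^{-y}<\e^{-y}$, while $1-F_n(x)>(\e-\frac12)\e^{-y}>\e^{-y}$ for $x<q(y-1)$. This proves the bounds on $q_n$. They imply (\ref{eq:sand}), because $|\log(y\pm1)-\log y|\le2/y$ for $y\ge2$.
\end{proof}

\begin{lemma}\label{lem:cov}
Under (\ref{eq:cov}), (\ref{eq:G}) holds almost surely, possibly with a smaller exponent.
\end{lemma}
\begin{proof}
The argument is standard. We may take $\alpha<1$. The variances of $F_n(x)$, and hence those of $F_n(x-)$, are then $O(n^{-\alpha})$ uniformly in $x$. Let $M:=\lceil n^{\alpha/4}\rceil$, and let $x_l$ be the $l/M$-quantile of $F$ for $0<l<M$. By monotonicity, $\|F_n-F\|$ is at most $1/M$ plus the largest of the errors at the points $x_l$ and $x_l-$. Chebyshev's inequality gives
\[
\PP(\|F_n-F\|>2/M)=O(M^3n^{-\alpha})=O(n^{-\alpha/4}).
\]
For an integer $r>4/\alpha$, the Borel--Cantelli lemma yields $\|F_{k^r}-F\|=O(1/k)$ almost surely. For $k^r\le n<(k+1)^r$, we have $\|F_n-F_{k^r}\|\le(n-k^r)/n=O(1/k)$. So $\|F_n-F\|=O(n^{-1/r})$ almost surely.
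\end{proof}

The last lemma turns a supply of indistinguishable pairs of tails into one fixed tail on which a given estimator fails infinitely often. Two-point bounds for tails go back at least to \citet{HW}, and iterated constructions against a given predictor appear in \citet{Ryabko}. The additional task here is to keep the set of partial limits unchanged.

\begin{lemma}\label{lem:diag}
Let $\cL:=\cL(F_0)$ and $\cS:=\{\sigma\in\Sigma:\cL(\sigma)=\cL\}$. Let $\tau>1$, $\eta>0$, and let $E_1,E_2,\dots$ be standard exponential random variables. Suppose that for each $\sigma\in\cS$, there are $\sigma_j^*\in\cS$, $t_j\to\infty$ and integers $n_j\to\infty$ such that:
\begin{itemize}
\item[(P1)] $\sigma_j^*=\sigma$ on $(-\infty,t_j]$, and $\PP(\max_{1\le i\le n_j}\log E_i>t_j)\to0$;
\item[(P2)] with $x_j:=\log(\tau\log n_j)$, the intervals $[\sigma(x_j-\eta),\sigma(x_j+\eta)]$ and $[\sigma_j^*(x_j-\eta),\sigma_j^*(x_j+\eta)]$ are disjoint for large $j$;
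\item[(P3)] if $j_k\to\infty$ and $s_k\to\infty$, then every limit of affine images of $\sigma_{j_k}^*(s_k+\cdot)$ lies in $\cL$.
\end{itemize}
Then for any statistics $Q_n$, there is a $\varphi\in\cS$ such that for the data $X_i=\exp\varphi(\log E_i)$, the probability in (\ref{eq:weak}) with this $\eta$ is at most $2/3$ for infinitely many $n$.
\end{lemma}
\begin{proof}
For $\sigma\in\Sigma$, let $d(\sigma,u)$ be the supremum of the distances to $\cL$ of the affine images of $\sigma^u$. By compactness of $\cM$, $\cL(\sigma)\subset\cL$ if and only if $d(\sigma,u)\to0$ as $u\to\infty$. Likewise, (P3) implies that $d(\sigma_j^*,u)\to0$ as $\min(j,u)\to\infty$.

Start with any $\varphi_1\in\cS$ and $R_1:=1$. Given $\varphi_k\in\cS$ and $R_k\ge k$, apply the hypothesis to $\sigma=\varphi_k$. Choose $r_k>R_k$ so large that
\begin{itemize}
\item[(a)] $\varphi_k(r_k)>\varphi_k(R_k)$;
\item[(b)] $d(\varphi_k,u)\le1/k$ and $d(\sigma_j^*,u)\le1/k$ for all $u\ge r_k$ and $j\ge r_k$;
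\item[(c)] every $f\in\cL$ is within $1/k$ of an affine image of $\varphi_k^u$ for some $u\in[k,r_k]$.
\end{itemize}
Requirement (c) can be met because $\cL=\cL(\varphi_k)$ is compact. Next, fix $j\ge r_k$ such that $t_j\ge2r_k$, $n_j\ge k$, the intervals in (P2) are disjoint, and the event
\[
\Omega_k:=\Bigl\{\max_{1\le i\le n_j}\log E_i\le t_j\Bigr\}
\]
has probability at least $2/3$.

On $\Omega_k$, the first $n_j$ observations generated by $\varphi_k$ and by $\sigma_j^*$ coincide, and so do the values of $Q_{n_j}$. The two target intervals in (\ref{eq:weak}) are the images under $\exp$ of the intervals in (P2), so they are disjoint. For at least one of the two functions, therefore, the probability that $\Omega_k$ occurs and $Q_{n_j}$ misses its target interval is at least $1/3$. Call this function $\varphi_{k+1}$, and put $R_{k+1}:=\max(t_j,x_j+\eta)\ge2r_k$. The event just described depends only on the restriction of $\varphi_{k+1}$ to $(-\infty,R_{k+1}]$.

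Since $\varphi_{k+1}=\varphi_k$ on $(-\infty,2r_k]$ and $r_k$ increases to $\infty$, there is a function $\varphi$ which equals $\varphi_k$ on $(-\infty,2r_k]$ for every $k$. By (a), $\varphi\in\Sigma$. As $2r_{k+1}>R_{k+1}$, it inherits the failure of $Q_{n_j}$ from every stage.

It remains to identify $\cL(\varphi)$. Two members of $\cM$ which agree on $(-\infty,r]$, with $r>0$, are within $\pi\e^{-r}$ of each other. For $u\in[r_k,r_{k+1}]$, the functions $\varphi^u$ and $\varphi_{k+1}^u$ agree on $(-\infty,r_{k+1}]$, so (b) gives $d(\varphi,u)\le1/k+\pi\e^{-r_{k+1}}$. Hence $\cL(\varphi)\subset\cL$. For $u\le r_k$, the functions $\varphi^u$ and $\varphi_k^u$ agree on $(-\infty,r_k]$. By (c), every $f\in\cL$ is therefore within $1/k+\pi\e^{-r_k}$ of an affine image of $\varphi^u$ for some $u\ge k$. Hence $\cL\subset\cL(\varphi)$, and $\varphi\in\cS$.
\end{proof}

\end{document}
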